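# Energy Functions and Worst-Case Bode Plots for Contractive Systems in Polyhedral Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-invariant system on a compact convex state-space that is contractive with rate $\eta\ge 0$ and is driven by a periodic input. We ask how strongly it can resonate when nothing else is known about its vector field. For a polyhedral norm with $2m$ facets we construct an explicit energy function. It shows that, for $1<p<\infty$, the $L^p$ gain from an additive input to the velocity is at most $2m\max\{p,p/(p-1)\}+1$. In dimension $n\ge3$, the worst-case amplitude of the oscillation caused by a unit sinusoid of frequency $\omega$ is $1/(\eta+\omega/n)$, up to absolute constants. This holds for $\ell_\infty$-contractive systems, and for cooperative $\ell_1$-contractive systems on a box. For general $\ell_1$-contractive systems on a box we prove the bound $O(n^3/\omega)$. For a strictly convex norm, we show that a uniform (non-explicit) gain bound holds for nonlinear systems exactly when it holds for linear ones.

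## 1 Introduction

Trajectories of a contractive system converge to one another [1]. Under a periodic excitation they all approach a single periodic solution $\gamma$ [2], so the system has a well-defined frequency response [3]. This response can rarely be computed. In biological models it also depends on rate constants that are poorly known.

Margaliot and Coogan [4] asked what contraction reveals about this response. For
$$\dot x=f(x)+b\cos(\omega t),\tag{1}$$
with contraction rate $\eta>0$, they showed that $\gamma$ stays within $|b|/\eta$ of the unforced equilibrium. They also showed that $\gamma$ differs from the response of the linearized system by $o(1/\omega)$, so that (1) is a low-pass filter. The second result is asymptotic for a fixed $f$. It neither locates the start of the attenuation nor excludes a large resonance before that point.

For the Euclidean norm such resonances do occur. The matrix $\begin{bmatrix}-\eta&-\omega\\ \omega&-\eta\end{bmatrix}$ has contraction rate $\eta$ and gain at least $1/(2\eta)$ at frequency $\omega$, however large $\omega$ is. The nonlinear examples in [4], on the other hand, contract in (scaled) $\ell_1$ norms.

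For linear systems, non-Euclidean norms are known to restrict oscillations. Dmitriev and Dynkin [5] confined the eigenvalues of an $n$-state Markov generator to the sector $|\operatorname{Im}\zeta|\le\cot(\pi/n)|\operatorname{Re}\zeta|$. Kuang and Lin [6] determined the corresponding sector for planar $\ell_1$- and $\ell_\infty$-contractions. Lyubich [7] characterized the norms in which a linear contraction can rotate by an irrational angle. For unforced nonlinear systems there are qualitative convergence theorems [8, 9, 10]. Recent nonlinear Bode diagrams [11, 12, 13] use further information on the model, such as a nominal linear system together with quadratic, sector or integral bounds on the nonlinearity.

Here we prove bounds that need no such information. If $\gamma$ is a periodic solution of $\dot x=f(x)+w$, and $f$ is contractive in a polyhedral norm with $2m$ facets, then
$$\|\dot\gamma\|_2\le(4m+1)\|w\|_2 .$$
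The constant does not depend on the contraction rate, which may be zero, on the derivatives of $f$, or on the size and shape of the input. Estimates of this kind are called *maximal regularity* estimates. They are classical for convex gradient flows in Hilbert space [14], and an energy method for linear semigroups appears in [15]. Our systems have no given potential, and the main step is to construct a substitute for one. The $\ell_1$ ball has $2^n$ facets, so this norm needs separate arguments to avoid an exponential constant.

These bounds cannot be obtained by treating the Jacobian as an arbitrary time-varying matrix. The matrices $k\begin{bmatrix}0&0\\1&-1\end{bmatrix}$ and $k\begin{bmatrix}-1&-1\\0&0\end{bmatrix}$ both have zero $\ell_\infty$ measure. For large $k$, switching between them carries a state around the unit square with almost no loss. The time-invariance of $f$ is therefore essential.

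Section 2 fixes the setting. Section 3 constructs the energy function, and Section 4 treats the $\ell_1$ norm. Section 5 derives the worst-case Bode plot and then considers strictly convex norms. The last section discusses what remains open.

## 2 Preliminaries

Fix a norm $|\cdot|$ on $\mathbb R^n$. Let $\|\cdot\|$ be the induced matrix norm and $\mu(A):=\lim_{\varepsilon\downarrow0}(\|I+\varepsilon A\|-1)/\varepsilon$ the induced matrix measure.

We call $(\Omega,f)$ *contractive with rate $\eta\ge0$* if $\Omega$ is compact and convex, $f$ is $C^1$ near $\Omega$, the set $\Omega$ is forward invariant for $\dot x=f(x)$, and the Jacobian $J$ of $f$ satisfies
$$\mu(J(x))\le-\eta\quad\text{for all }x\in\Omega .$$
If this holds with $\eta=0$, we call $(\Omega,f)$ *weakly contractive*. The flow $\varphi_t$ then satisfies $\|D\varphi_t(x)\|\le1$ on $\Omega$ for $t\ge0$. Also, $\Omega$ contains an equilibrium [10, Lemma 1].

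Any $C^1$ curve $x$ in $\Omega$ solves $\dot x=f(x)+w$ with $w:=\dot x-f(x)$. We call $w$ its *input*. This covers $\dot x=F(x,u)$: take $f=F(\cdot,\bar u)$ for a constant $\bar u$, and $w=F(x,u)-F(x,\bar u)$.

Two curves $x,\tilde x$ in $\Omega$ with inputs $w,\tilde w$ satisfy the input-to-state stability estimate [16, 4]
$$|x(t)-\tilde x(t)|\le e^{-\eta(t-s)}|x(s)-\tilde x(s)|+\int_s^te^{-\eta(t-r)}|w(r)-\tilde w(r)|\,dr,\qquad t\ge s.\tag{2}$$
In particular, $\varphi_t$ is nonexpansive. Comparison with a constant curve gives $|\varphi_tx-x|\le t|f(x)|$.

For a $T$-periodic function $g$, let $\langle g\rangle$ be its mean, and put $\|g\|_p:=\langle|g|^p\rangle^{1/p}$. The *amplitude* of a $T$-periodic $C^1$ curve is
$$\operatorname{amp}(\gamma):=\tfrac12\max_{s,t}|\gamma(t)-\gamma(s)|\le\tfrac T4\|\dot\gamma\|_1 .\tag{3}$$
Let $K_p\in[0,\infty]$ be the least constant such that
$$\|\dot\gamma\|_p\le K_p\|w\|_p$$
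for every weakly contractive $(\Omega,f)$ and every periodic $C^1$ curve $\gamma$ in $\Omega$ with input $w$. It depends only on $p$ and the norm. Throughout, $1<p<\infty$ and $p^*:=\max\{p,p/(p-1)\}$.

## 3 Bounds on the velocity of a periodic trajectory

For a weakly contractive system and $\lambda>0$, define
$$W_\lambda(x):=\max_{h\ge0}\big(|\varphi_hx-x|-\lambda h\big),\qquad V(x):=(p-1)\int_0^\infty\lambda^{p-2}W_\lambda(x)\,d\lambda .$$
Thus $W_\lambda(x)$ is the largest lead that the trajectory from $x$ gains over a point moving at speed $\lambda$. Comparing displacement with a linear function of time is a familiar device, used in the rising sun lemma and in [17]. The next theorem says that $V$ behaves like the potential of a gradient flow.

**Theorem 1.** *Suppose that $|z|=\max_{1\le i\le m}|c_i'z|$ and that $(\Omega,f)$ is weakly contractive in this norm. Then $V\ge0$, $V$ vanishes exactly at the equilibria, and*
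$$|V(x)-V(y)|\le2\max\{|f(x)|,|f(y)|\}^{p-1}|x-y| .\tag{4}$$
*Along every $C^1$ curve $x$ in $\Omega$ with input $w$,*
$$\frac{d}{dt}V(x)\le-\frac{|f(x)|^p}{p^*m}+2|f(x)|^{p-1}|w|\quad\text{for almost every }t.\tag{5}$$

The proof uses two lemmas. The first holds for every norm.

**Lemma 1.** *Let $(\Omega,f)$ be weakly contractive.*

*(a) $0\le W_\lambda\le\operatorname{diam}\Omega$, and $W_\lambda(x)>0$ if and only if $\lambda<|f(x)|$. In that case every maximizing $h$ satisfies $h\ge W_\lambda(x)/|f(x)|$.*

*(b) $|W_\lambda(x)-W_\lambda(y)|\le2|x-y|$.*

*(c) $W_\lambda(\varphi_tx)\le W_\lambda(x)$ for $t\ge0$.*

**Proof.** Part (a) holds because $|\varphi_hx-x|/h$ is at most $|f(x)|$ and tends to $|f(x)|$ as $h\downarrow0$. Part (b) holds because $\varphi_h$ is nonexpansive. Part (c) follows from $|\varphi_t\varphi_hx-\varphi_tx|\le|\varphi_hx-x|$. ∎

**Lemma 2.** *Given nodes $0\le b_1\le\dots\le b_m$, let $g(\lambda):=\min\{b_i-\lambda: b_i\ge\lambda\}$ for $0<\lambda\le b_m$. Then*
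$$(p-1)\int_0^{b_m}\lambda^{p-2}g(\lambda)\,d\lambda\ge\frac{b_m^p}{p^*m}.$$

**Proof.** Put $b_0:=0$ and $c:=\min\{1,2(p-1)/p\}$. We use the inequality $1-r^\theta\ge\min\{1,\theta\}(1-r)$ for $r\in[0,1]$, with $\theta=2(p-1)/p$. For consecutive nodes $a<b$,
$$(p-1)\int_a^b\lambda^{p-2}(b-\lambda)\,d\lambda=\int_a^b(s^{p-1}-a^{p-1})\,ds\ge c\int_a^bs^{p/2-1}(s^{p/2}-a^{p/2})\,ds=\frac cp\,(b^{p/2}-a^{p/2})^2 .$$
Since $c/p\ge1/p^*$, summing over the $m$ intervals and applying the Cauchy–Schwarz inequality proves the claim. ∎

**Proof of Theorem 1.** Lemma 1(a),(b) give all the assertions except (5).

Fix $x\in\Omega$ and $0<\lambda<|f(x)|$, and write $y(t):=\varphi_tx$. By Lemma 1(a),(b), the maximizers defining $W_\lambda(y(t))$ are bounded away from zero for small $t$. Hence there is $t_0>0$ such that, for $0\le t\le t_0$,
$$W_\lambda(y(t))=\max_{s\ge t_0}\big(|y(s)-y(t)|-\lambda(s-t)\big)=\max_{c\in\{\pm c_1,\dots,\pm c_m\}}\big(a_c-c'y(t)+\lambda t\big).$$
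Here $a_c:=\max_{s\ge t_0}(c'y(s)-\lambda s)$ does not depend on $t$.

This is a maximum of finitely many $C^1$ functions of $t$. Its right derivative at $0$ therefore equals $\lambda-c'f(x)$ for some $c\in\{\pm c_i\}$. By Lemma 1(c) the derivative is nonpositive, so $c'f(x)\ge\lambda$. Consequently,
$$\lim_{t\downarrow0}\frac{W_\lambda(x)-W_\lambda(\varphi_tx)}t\ge g(\lambda),$$
where $g$ is the function of Lemma 2 for the nodes $|c_i'f(x)|$. The largest node is $|f(x)|$. The difference quotients are nonnegative for every $\lambda>0$, so Fatou's lemma and Lemma 2 give
$$\liminf_{t\downarrow0}\frac{V(x)-V(\varphi_tx)}t\ge\frac{|f(x)|^p}{p^*m}.\tag{6}$$

Now let $x(\cdot)$ have input $w$. Then $V(x(\cdot))$ is locally Lipschitz, and
$$x(t+s)=\varphi_sx(t)+sw(t)+o(s)\quad\text{as }s\downarrow0 .$$
At each point where $V(x(\cdot))$ is differentiable, (4) and (6) yield (5). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, let $x:[0,T]\to\Omega$ be a $C^1$ curve with input $w$. If $x(T)=x(0)$, or if $x(0)$ is an equilibrium, then*
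$$\|\dot x\|_{L^p(0,T)}\le(2p^*m+1)\|w\|_{L^p(0,T)} .$$
*In particular, $K_p\le2p^*m+1$.*

**Proof.** In both cases $V(x(T))\ge V(x(0))$. Integrating (5) and using Hölder's inequality gives $\|f(x)\|_{L^p}\le2p^*m\|w\|_{L^p}$. Now use $\dot x=f(x)+w$. ∎

The linear growth in $m$ is necessary.

**Example 1.** Suppose that $\|M\|\le1$ and $Mv=e^{j\vartheta}v$, where $v\ne0$ and $0<\vartheta<\pi$. The field $f(x)=(M-I)x$ is weakly contractive on every ball centered at the origin. The curve $\gamma(t)=\operatorname{Re}(e^{jt\sin\vartheta}v)$ has period $T=2\pi/\sin\vartheta$, input $(1-\cos\vartheta)\gamma(t)$ and velocity $\sin\vartheta\,\gamma(t+T/4)$. Therefore
$$K_p\ge\cot(\vartheta/2).\tag{7}$$
For the $\ell_\infty$ norm with $n\ge3$, take $M$ to be the cyclic shift. This gives
$$\cot(\pi/n)\le K_p\le2p^*n+1 .\qquad\square$$

**Example 2.** The transcriptional module studied in [2, 4] is
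$$\dot x_1=u-\delta x_1+k_1x_2-k_2(e_T-x_2)x_1,\qquad\dot x_2=-k_1x_2+k_2(e_T-x_2)x_1 ,$$
with positive parameters. For $0\le u\le c$, the box $[0,(c+k_1e_T)/\delta]\times[0,e_T]$ is invariant, and the $\ell_1$ measure of the Jacobian is zero there. In the plane, the $\ell_1$ norm has $m=2$. For any such continuous periodic $u$, the periodic solution therefore satisfies
$$\|\dot\gamma\|_2\le9\,\|u-\langle u\rangle\|_2 ,$$
whatever the values of the four parameters. $\square$

## 4 Bounds for the $\ell_1$ norm

In this section $|\cdot|$ is the $\ell_1$ norm and $\Omega$ is a *box*, that is, a product of compact intervals. Diagonally scaled $\ell_1$ norms reduce to this case by a change of units. Corollary 1 applies with $m=2^{n-1}$. We now obtain bounds that are polynomial in $n$.

### 4.1 Cooperative systems

A system is *cooperative* if the off-diagonal entries of $J$ are nonnegative on $\Omega$. For such a system, $\mu(J)\le0$ means that the column sums of $J$ are nonpositive. This is the usual structure of a compartmental model.

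**Theorem 2.** *Let $(\Omega,f)$ be cooperative and weakly contractive in the $\ell_1$ norm, with $\Omega$ a box. Let $\gamma$ be a periodic $C^1$ curve in $\Omega$ with input $w$, and put $\beta:=\sum_i(\max w_i-\min w_i)$. Then*
$$\|\dot\gamma\|_2\le2(n+1)\beta .$$

The idea is to replace the displacement in $W_\lambda$ by the size of a bounding box. The $2^n$ sign patterns are then replaced by a chain of subsets of $\{1,\dots,n\}$.

**Proof.** For $s\le t$, let $\overline x_i$ and $\underline x_i$ be the maximum and the minimum of $\gamma_i$ on $[s,t]$. Both $\overline x$ and $\underline x$ belong to $\Omega$. Put $P(s,t):=|\overline x-\underline x|$.

If $\gamma_i$ attains its maximum over $[s,t]$ at $r$, then $\gamma(r)\le\overline x$ with equality in coordinate $i$. Cooperativity gives $\dot\gamma_i(r)\le f_i(\overline x)+\max w_i$. Likewise, at a minimizer, $\dot\gamma_i\ge f_i(\underline x)+\min w_i$.

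As the window $[s,t]$ slides forward, each extremum is a Lipschitz function of the shift. Its derivative, where it exists, equals $\dot\gamma_i$ at an extremizer. The column sums give $\sum_i(f_i(\overline x)-f_i(\underline x))\le0$. Hence
$$P(s+\tau,t+\tau)\le P(s,t)+\beta\tau,\qquad\tau\ge0 .$$
Define
$$U_\lambda(s):=\max_{t\ge s}\big(P(s,t)-\lambda(t-s)\big),\qquad\lambda>0 .$$
This function is nonnegative, periodic and Lipschitz uniformly in $\lambda$. It vanishes identically for large $\lambda$, and $\dot U_\lambda\le\beta$ wherever the derivative exists.

Fix $s$. For $t>s$, let
$$I(t):=\{i:\gamma_i(r)\ne\gamma_i(s)\text{ for all }r\in(s,t]\},\qquad S(t):=\sum_{i\in I(t)}|\dot\gamma_i(s)| .$$
The sets $I(t)$ are nested. So the numbers $S(t)+\beta$, together with $R(s):=|\dot\gamma(s)|+\beta$, form at most $n+1$ nodes, the largest being $R(s)$. Let $g$ be the associated function of Lemma 2. Suppose that $\dot U_\lambda(s)$ exists.

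*Case 1: $U_\lambda(s)>0$.* Choose a maximizer $t>s$. If $i\notin I(t)$, both extrema of $\gamma_i$ on $[s,t]$ are attained in $(s,t]$. If $i\in I(t)$, one is attained at $s$ and the other in $(s,t]$. In the latter case $\epsilon_i:=\operatorname{sign}(\gamma_i(t)-\gamma_i(s))$ satisfies $\epsilon_i\dot\gamma_i(s)=|\dot\gamma_i(s)|$. For $s'$ near $s$, on either side,
$$U_\lambda(s')\ge P(s,t)-\sum_{i\in I(t)}\epsilon_i\big(\gamma_i(s')-\gamma_i(s)\big)-\lambda(t-s'),$$
with equality at $s'=s$. Thus $\dot U_\lambda(s)=\lambda-S(t)$. Since $\dot U_\lambda\le\beta$, we obtain $\lambda\le S(t)+\beta\le R(s)$ and $\beta-\dot U_\lambda(s)\ge g(\lambda)$.

*Case 2: $U_\lambda(s)=0$.* Then $\dot U_\lambda(s)=0$ and $\lambda\ge|\dot\gamma(s)|$. If $\lambda\le R(s)$, we again obtain $\beta-\dot U_\lambda(s)\ge R(s)-\lambda\ge g(\lambda)$.

For almost every $s$, the derivative exists for almost every $\lambda$. It vanishes for $\lambda>R(s)$, so Lemma 2 with $p=2$ gives
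$$\int_0^\infty\dot U_\lambda(s)\,d\lambda\le\beta R(s)-\frac{R(s)^2}{2(n+1)} .$$
By Fubini's theorem the left side has mean zero. Hence $\|R\|_2^2\le2(n+1)\beta\|R\|_1$, and so $\|\dot\gamma\|_2\le\|R\|_2\le2(n+1)\beta$. ∎

**Example 3.** The ribosome flow model with $n$ sites is
$$\dot x_i=r_{i-1}x_{i-1}(1-x_i)-r_ix_i(1-x_{i+1}),\qquad x_0:=1,\quad x_{n+1}:=0,$$
with positive rates $r_i$. It is cooperative and weakly $\ell_1$-contractive on $[0,1]^n$. Replace $r_0$ by $r_0+a\cos(\omega t)$, where $0<a<r_0$. The model entrains to a periodic solution $\gamma$ [18]. The only nonzero entry of the input is $w_1=a(1-\gamma_1)\cos(\omega t)$, so $\beta\le2a$. Theorem 2 and (3) give
$$\operatorname{amp}(\gamma)\le2\pi(n+1)a/\omega$$
for every $n$ and all rates. The bounds on $\gamma$ in [4] require $\eta>0$ and were applied there with $n=2$. $\square$

### 4.2 Systems that are not cooperative

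**Theorem 3.** *Let $n\ge2$, and let $(\Omega,f)$ be weakly contractive in the $\ell_1$ norm, with $\Omega$ a box. Every $T$-periodic $C^1$ curve $\gamma$ in $\Omega$ with input $w$ satisfies*
$$\operatorname{amp}(\gamma)\le33\,n^3\int_0^T|w(t)|\,dt .$$

The proof uses coordinatewise minima relative to an equilibrium. Exact versions of this lattice idea underlie the study of periodic points of $\ell_1$-nonexpansive maps [19, 20].

**Proof.** Translate an equilibrium to the origin. By (2), the function $\kappa:=|w|-\frac d{dt}|\gamma|$ is nonnegative almost everywhere. Its mean is $\|w\|_1$. Define
$$A(s,t):=\sum_i\min_{[s,t]}|\gamma_i| .$$

*Step 1: $A$ is almost invariant under time shifts.* Let $z_i$ be the point of the interval $\gamma_i([s,t])$ nearest to $0$. Then $z\in\Omega$, $|z|=A(s,t)$, and $|\gamma(r)-z|=|\gamma(r)|-|z|$ for $r\in[s,t]$.

Fix $\tau\ge0$. Put $y:=\varphi_\tau z$, $\xi:=|z|-|y|\ge0$ and $Q:=\int_s^{t+\tau}\kappa$. For $x=\gamma(r+\tau)$ with $r\in[s,t]$, estimate (2) gives $|x-y|\le|x|-|z|+Q$. Equivalently,
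$$\sum_i\big(|y_i|+|x_i-y_i|-|x_i|\big)\le Q-\xi .$$
The $i$th term is nonnegative and at least $2(|y_i|-|x_i|)$. So $|x_i|\ge|y_i|-(Q-\xi)/2$. Minimizing over $r$ and summing over $i$ yields
$$A(s+\tau,t+\tau)\ge|z|-\xi-\tfrac n2(Q-\xi)\ge A(s,t)-\tfrac n2Q .$$
The difference $A(s+\tau,s+\tau+h)-A(s,s+h)$ has mean zero in $s$. Its positive and negative parts therefore have the same mean, and
$$\big\langle\big(A(\cdot+\tau,\cdot+\tau+h)-A(\cdot,\cdot+h)\big)^\pm\big\rangle\le\tfrac n2(h+\tau)\|w\|_1 .\tag{8}$$

*Step 2: a mixed difference of $A$ often vanishes.* Fix $h>0$, and put $\theta:=1/(2n)$ and $\delta:=\theta h$. Let
$$B(s):=A(s+\delta,s+h)-A(s,s+h)-A(s+\delta,s+h+\delta)+A(s,s+h+\delta).$$
Denote by $L_i(s),C_i(s),R_i(s)$ the minima of $|\gamma_i|$ on $[s,s+\delta]$, $[s+\delta,s+h]$ and $[s+h,s+h+\delta]$, respectively. Then
$$B=\sum_iB_i,\qquad B_i=\big(C_i-\max\{L_i,R_i\}\big)^+ .$$
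If $\delta\le s'-s\le h-\delta$, inclusion of intervals gives $L_i(s')\ge C_i(s)$ and $R_i(s)\ge C_i(s')$. So $B_i(s)$ and $B_i(s')$ cannot both be positive, since that would imply
$$C_i(s)>R_i(s)\ge C_i(s')>L_i(s')\ge C_i(s).$$
It follows that $B$ vanishes at $n$ or more of the $2n$ points $s+k\delta$, $0\le k<2n$. Hence
$$nB(s)\le\sum_{k=0}^{2n-1}\big(B(s)-B(s+k\delta)\big)^+ .$$
Apply (8) to the four terms of $B$. The $k$th summand has mean at most $2n(h+k\delta)\|w\|_1$. Summing over $k$ gives $\langle B\rangle\le6nh\|w\|_1$.

*Step 3: integration over $h$.* The function $a(h):=\langle A(\cdot,\cdot+h)\rangle$ is Lipschitz, nonincreasing, and constant for $h\ge T$. We have
$$\langle B\rangle=a((1-\theta)h)-2a(h)+a((1+\theta)h),$$
which vanishes for $h\ge4T/3$. Integrating against $dh/h$ and using Frullani's formula gives
$$\big(a(0)-a(T)\big)\log\frac1{1-\theta^2}\le8nT\|w\|_1 .$$
The logarithm is at least $\theta^2$, so $a(0)-a(T)\le32n^3T\|w\|_1$.

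Let $z$ be the point of Step 1 for the window $[0,T]$. Then $a(0)-a(T)=\langle|\gamma-z|\rangle$. For each $h$, the function $t\mapsto|\gamma(t+h)-\gamma(t)|$ thus has mean at most $64n^3T\|w\|_1$. By (2), it exceeds its minimum by at most $2T\|w\|_1$. Hence $\operatorname{amp}(\gamma)\le(32n^3+1)T\|w\|_1$. ∎

## 5 Contractive systems as uniform low-pass filters

### 5.1 The worst-case Bode plot

Consider a class of systems that are contractive with rate $\eta$. Let $G(\omega)$ be the supremum of $\operatorname{amp}(\gamma)/|b|$ over all systems in the class, all $b\ne0$, and all $2\pi/\omega$-periodic solutions $\gamma$ of (1) in $\Omega$.

**Theorem 4.** *Let $n\ge3$, $\eta\ge0$ and $\omega>0$. For $\ell_\infty$-contractive systems, and also for cooperative $\ell_1$-contractive systems on boxes,*
$$\frac1{11}\cdot\frac1{\eta+\omega/n}\le G(\omega)\le\frac{10}{\eta+\omega/n}.$$
*For the class of all $\ell_1$-contractive systems on boxes, the same lower bound holds, and $G(\omega)\le133/(\eta+\omega/n^3)$.*

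In the first two classes, the worst-case Bode plot is thus that of a first-order filter with corner frequency $n\eta$, up to constants. The lower bound comes from a linear system, so nonlinearity can raise the worst case by at most a constant factor.

**Proof.** Comparing $\gamma$ with an equilibrium in (2) gives $\eta G\le1$. For the $\ell_\infty$ norm, Corollary 1 with $p=2$ and (3) give $\omega G\le\pi(4n+1)/(2\sqrt2)\le5n$. In the cooperative case, Theorem 2 with $\beta=2|b|$ gives $\omega G\le2\pi(n+1)\le9n$. In the general $\ell_1$ case, $\int_0^T|w|=4|b|/\omega$, so Theorem 3 gives $\omega G\le132n^3$. The upper bounds follow.

For the lower bound, let $(Sx)_r:=x_{r+1}$, with indices modulo $n$. Put
$$\vartheta:=\frac{2\pi}n,\qquad A:=\frac\omega{\sin\vartheta}(S-I)-\eta I,\qquad\alpha:=\eta+\omega\tan\frac\pi n .$$
On any cube centered at the origin, $\dot x=Ax$ is cooperative and contractive with rate $\eta$ in both norms. The vector $v_r=e^{j\vartheta r}$ satisfies $Av=(j\omega-\alpha)v$. For $b=\operatorname{Re}v$, a periodic solution of (1) is
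$$\gamma(t)=\operatorname{Re}\left[e^{j\omega t}\left(\frac v{2\alpha}+\frac{\bar v}{2(\alpha+2j\omega)}\right)\right].$$
So $\gamma(0)=c_1\operatorname{Re}v+c_2\operatorname{Im}v$ with $c_1\ge1/(2\alpha)$. The coordinate permutation $r\mapsto-r$ is an isometry that fixes $\operatorname{Re}v$ and negates $\operatorname{Im}v$. Hence $|\gamma(0)|\ge c_1|b|$. Since $\gamma(\pi/\omega)=-\gamma(0)$, we get $G\ge1/(2\alpha)$. Finally, $\tan(\pi/n)\le3\sqrt3/n$ and $6\sqrt3<11$. ∎

Theorem 4 concerns the oscillation of $\gamma$. The distance from $\gamma$ to the equilibrium does not decay uniformly, because a nonlinear system can rectify its input.

**Example 4.** Let $\psi(s):=\max\{s,0\}^2$ and $\eta,k>0$. The system
$$\dot x_1=-\eta x_1+k\psi(x_2-x_1)+\cos(\omega t),\qquad\dot x_2=-\eta x_2+k\psi(x_1-x_2)$$
is $\ell_\infty$-contractive with rate $\eta$ on $[-1/\eta,1/\eta]^2$, and its unforced equilibrium is $0$. The difference $d=\gamma_1-\gamma_2$ solves $\dot d=-\eta d-kd|d|+\cos(\omega t)$, so $|d|\le k^{-1/2}$. Averaging the sum of the two state equations, and averaging the equation for $d$ against $\cos(\omega t)$, gives
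$$\eta\langle\gamma_1+\gamma_2\rangle=\langle kd^2\rangle\ge\tfrac12-(\omega+\eta)k^{-1/2}.$$
At every frequency, a large enough $k$ shifts the mean of $\gamma$ by at least $1/(5\eta)$. $\square$

### 5.2 Strictly convex norms

For a strictly convex norm there are no facets to count. The functions $W_\lambda$ still show that linear systems are the only obstruction to a uniform bound.

**Theorem 5.** *Let $|\cdot|$ be strictly convex and $1<p<\infty$. Then $K_p<\infty$ if and only if*

**(L)** *every eigenvalue of modulus one of every real matrix $M$ with $\|M\|\le1$ is a root of unity.*

*If (L) fails, the gain is already unbounded over linear systems.*

Condition (L) holds exactly when no Euclidean plane is the range of a projection of norm one [7]. It holds for all $\ell_q$ norms with $q\ne2$ [21]. Together with Corollary 1, this shows that for $n\ge2$ and $1\le q\le\infty$, the $\ell_q$ norm has $K_p<\infty$ if and only if $q\ne2$.

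Step 2 below follows the strategy of [8, 10], which use strict convexity to make the limiting dynamics linear.

**Proof.** If (L) fails for $M$, then powers of $M$ have eigenvalues $e^{j\vartheta}$ with $\vartheta>0$ arbitrarily small. The linear systems of Example 1 then have unbounded gain, by (7).

Now assume (L), and suppose that $K_p=\infty$. Then there is a sequence of systems and periodic curves such that $\sigma:=|f(\gamma)|\not\equiv0$ and $\|w\|_p\le\varepsilon\|\sigma\|_p$, where $0<\varepsilon\to0$. We omit the index of the sequence. Constants $C,C_\lambda$ do not depend on it.

*Step 1: choosing a base time and rescaling.* Let $\rho:=\sigma+|w|/\varepsilon$, so that $\|\rho\|_p\le2\|\sigma\|_p$. We have
$$\int_0^\infty\Lambda^{p-2}\langle\rho1_{\rho>\Lambda}\rangle\,d\Lambda=\frac{\|\rho\|_p^p}{p-1},\qquad\int_0^\infty\Lambda^{p-1}\langle1_{\sigma>2\Lambda}\rangle\,d\Lambda=\frac{\|\sigma\|_p^p}{p2^p}.$$
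So some $\Lambda>0$ satisfies $\langle\rho1_{\rho>\Lambda}\rangle<C\Lambda\langle1_{\sigma>2\Lambda}\rangle$. Rescale time so that $\Lambda=1$.

From here on, $\lambda$ and $\nu$ denote rationals in $(1,2)$. Put $U_\lambda:=W_\lambda(\gamma)$. By Lemma 1 and (2), $\dot U_\lambda\le2|w|1_{\sigma>\lambda}$ almost everywhere. Periodicity then gives $\langle|\dot U_\lambda|\rangle\le4\varepsilon\langle\rho1_{\rho>1}\rangle$.

Enumerate these rationals as $\lambda(1),\lambda(2),\dots$. The function
$$\rho1_{\rho>1}+\varepsilon^{-1}\sum_{i\ge1}2^{-i}|\dot U_{\lambda(i)}|$$
has mean less than $C\langle1_{\sigma>2}\rangle$. By the weak-type Hardy–Littlewood inequality, its maximal function is bounded by a constant at some time where $\sigma>2$. Shift this time to $0$, and translate so that $\gamma(0)=0$. Then, for all $H>0$ and $t\in\mathbb R$,
$$\int_{-H}^H\sigma\le CH,\qquad\int_{-H}^H|w|\le C\varepsilon H,\qquad|U_\lambda(t)-U_\lambda(0)|\le C_\lambda\varepsilon|t| .\tag{9}$$
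Also $2<\sigma(0)\le C$, so $s_\lambda:=U_\lambda(0)>0$.

For each $\nu$, consider the curve $\tilde\gamma(t):=\gamma(s_\nu t)/s_\nu$ and the field $\tilde f(x):=f(s_\nu x)$ on $\Omega/s_\nu$. This rescaling preserves weak contraction and (9), and $\tilde U_\lambda(0)=s_\lambda/s_\nu$.

Take $H=\varepsilon^{-1/2}$. At some time in $[-2H,-H]$ we have $|\tilde f(\tilde\gamma)|\le2C$. The unforced trajectory starting there is $2C$-Lipschitz, and by (2) it stays within $2C\sqrt\varepsilon$ of $\tilde\gamma$ on $[-H,H]$.

Pass to a diagonal subsequence. Then, for every $\nu$, both of these curves converge locally uniformly to a Lipschitz curve $z_\nu:\mathbb R\to\mathbb R^n$ with $z_\nu(0)=0$. We may also assume that $s_\lambda/s_\nu\to R_{\lambda\nu}\in[0,\infty]$ for all $\lambda,\nu$. By (2) and (9), locally uniformly in $t$ and $h\ge0$,
$$\tilde\varphi_h\tilde\gamma(t)\to z_\nu(t+h),\qquad\tilde U_\lambda(t)\to R_{\lambda\nu}.$$
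In particular,
$$|z_\nu(t+h)-z_\nu(t)|\le R_{\lambda\nu}+\lambda h\qquad(t\in\mathbb R,\ h\ge0).\tag{10}$$

*Step 2: $R_{\lambda\nu}=\infty$ whenever $\lambda<\nu$.* Suppose that this fails for some pair. A maximizer $h$ for $\tilde U_\nu(t)$ satisfies $(\nu-\lambda)h\le\tilde U_\lambda(t)$, so it stays bounded along the sequence. Hence
$$\max_{h\ge0}\big(|z_\nu(t+h)-z_\nu(t)|-\nu h\big)=1\quad\text{for all }t.\tag{11}$$
By (10), this maximum can be restricted to $h\le R_{\lambda\nu}/(\nu-\lambda)$.

The shifts $z_\nu(\cdot+\tau)-z_\nu(\tau)$ have compact closure under locally uniform convergence. By Birkhoff's recurrence theorem, the closure contains a curve $z$ such that $z(\cdot+\tau_i)-z(\tau_i)\to z$ for some $\tau_i\to\infty$. This curve satisfies (10) and (11). By a diagonal argument, it is a locally uniform limit of unforced trajectories $y^k$, defined on $[-k,\infty)$, of weakly contractive systems with flows $\varphi^k$.

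For a finitely supported probability measure $\pi$ on $\mathbb R$, write $z_\pi(t):=\sum_s\pi(s)z(t+s)$, and define $y^k_\pi$ in the same way. Call $\pi$ *good* if
$$\varphi_h^k\big(y^k_\pi(t)\big)\to z_\pi(t+h)\quad\text{for all }t\in\mathbb R,\ h\ge0 .$$
Point masses are good. If $\pi$ and $\pi'$ are good, then $|z_\pi-z_{\pi'}|$ is nonincreasing. By recurrence it equals a constant $d$.

Let $\pi''=(1-\theta)\pi+\theta\pi'$ with $0<\theta<1$. Every limit point of $\varphi_h^k(y^k_{\pi''}(t))$ lies within $\theta d$ of $z_\pi(t+h)$ and within $(1-\theta)d$ of $z_{\pi'}(t+h)$. By strict convexity it equals $z_{\pi''}(t+h)$. So $\pi''$ is good, and by induction every $\pi$ is good.

It follows that $|\sum_i\alpha_iz(t+t_i)|$ is independent of $t$ whenever $\sum_i\alpha_i=0$. Therefore
$$L_tz(s):=z(s+t)-z(t)$$
defines a continuous group of linear isometries of $E:=\operatorname{span}z(\mathbb R)$. If the group were trivial, we would have $z(t)=tv$, with $|v|\le\lambda$ by (10). This contradicts (11). The generator of a nontrivial bounded one-parameter matrix group has a nonzero imaginary eigenvalue. So some $L_\tau$, $\tau>0$, has an eigenvalue of modulus one that is not a root of unity.

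We now extend $L_\tau$ to $\mathbb R^n$. Choose $Z=[z(t_1),\dots,z(t_l)]$ whose columns form a basis of $E$. Let $Z_k$ have columns $y^k(t_i)-y^k(0)$, so that $Z_k\to Z$. On the simplex $\{\theta\in\mathbb R^l:\theta\ge0,\ \sum_i\theta_i\le1\}$, define
$$\Psi_k(\theta):=\varphi_\tau^k\big(y^k(0)+Z_k\theta\big).$$
These maps are uniformly Lipschitz. Since every $\pi$ is good, they converge uniformly to $z(\tau)+L_\tau Z\theta$. By the divergence theorem, the mean of $D\Psi_k$ over the simplex tends to $L_\tau Z$.

That mean equals $M_kZ_k$, where $M_k$ is a mean of matrices $D\varphi_\tau^k$, so $\|M_k\|\le1$. A limit point $M$ of the $M_k$ satisfies $\|M\|\le1$ and $M|_E=L_\tau$. This contradicts (L).

*Step 3: the scales $s_\lambda$ cannot all separate.* By Step 2, $R_{\lambda\nu}=0$ for $\lambda>\nu$. So (10) shows that $z_\nu$ is $\nu$-Lipschitz.

Suppose that $|z_\nu(t+h)-z_\nu(t)|<\lambda h$ for some $t$, some $h>0$ and some $\lambda<\nu$. Far along the sequence, $x=\tilde\gamma(t)$ then satisfies
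$$|\tilde\varphi_{ih+r}x-x|\le i\lambda h+|\tilde\varphi_rx-x|,\qquad i=0,1,\dots,\quad0\le r\le h .$$
This keeps $\tilde U_\lambda(t)$ bounded, contrary to $R_{\lambda\nu}=\infty$. Hence $|z_\nu(t+h)-z_\nu(t)|=\nu h$ for all $t$ and all $h\ge0$. By strict convexity, $z_\nu(t)=tv_\nu$ with $|v_\nu|=\nu$.

Return to the curves $\gamma$. Let $h$ be a maximizer for $W_\lambda(0)$. Lemma 1(a) gives $h\ge s_\lambda/C$. Choose a linear functional $\ell$ of norm one with $\ell(\varphi_h0)=|\varphi_h0|$. Along a further diagonal subsequence, $\ell\to\ell_\lambda$ for every $\lambda$. For every $t\le h$, positive or negative, (2) and (9) give
$$U_\lambda(t)\ge\ell\big(\varphi_{h-t}\gamma(t)-\gamma(t)\big)-\lambda(h-t)\ge U_\lambda(0)-\ell(\gamma(t))+\lambda t-C\varepsilon|t| .$$
Using (9) again,
$$\ell(\gamma(t))\ge\lambda t-(C+C_\lambda)\varepsilon|t| .$$
If $\nu>\lambda$, then $h/s_\nu\to\infty$. Rescaling by $s_\nu$ and passing to the limit gives $\ell_\lambda(tv_\nu)\ge\lambda t$ for all real $t$. Thus
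$$\ell_\lambda(v_\nu)=\lambda\quad\text{whenever }\nu>\lambda .$$

Choose rationals $\nu_1<\lambda_1<\nu_2<\dots<\nu_{n+2}<\lambda_{n+2}$ in $(1,2)$, and form the matrix
$$N_{ab}:=\lambda_a-\ell_{\lambda_a}(v_{\nu_b}),\qquad1\le a,b\le n+2 .$$
Its entries vanish for $b>a$, and $N_{aa}\ge\lambda_a-\nu_a>0$. So it has rank $n+2$. But it is the difference of a matrix of rank one and a matrix of rank at most $n$. This contradiction proves that $K_p<\infty$. ∎

## 6 Discussion

For polyhedral norms, the low-pass behavior found in [4] holds uniformly for the oscillating part of the response, with explicit constants. The reason is that these systems dissipate an energy in much the same way as gradient flows. Since the contraction rate may be zero, the results also apply to models with conservation laws.

The bounds bear on the design problem raised in [4], that of producing a prescribed periodic trajectory. By Theorem 4, an $\ell_\infty$-contractive system, or a cooperative $\ell_1$-contractive system on a box, can reach amplitude $a$ under the input $b\cos(\omega t)$ only if $n\ge a\omega/(10|b|)$ (for $n\ge3$). No choice of kinetics avoids this requirement.

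Several questions are not settled here. For $\ell_1$-contractive systems on a box that are not cooperative, the correct growth lies between $n$ and $n^3$. Theorem 5 gives no explicit constant, and norms that are neither polyhedral nor strictly convex are not covered. The constant in Corollary 1 diverges as $p\to1$ and as $p\to\infty$, and we have not treated these endpoints.
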